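\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pol}{\mathsf{P}}
\newcommand{\tin}{\mathsf{T}}

\title{Separation without Unimodality: Long-Run Scalar LQR\\ under Low-Rate Feedback when $|a|\le 1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear-quadratic regulation of a scalar plant with open-loop gain $a\ne0$ over a delayed feedback link with a limited transmission rate. Symmetric scheduling, under which silence does not move the controller's estimate, is known to be optimal for symmetric unimodal disturbances. We remove unimodality for the long-run average cost at low rates. Let the disturbance have an even density whose variation has finite moments of all orders. If $|a|=1$, or if $|a|<1$ and the disturbance is unbounded, then a symmetric threshold scheduler and a linear controller are exactly optimal at every rate below a positive constant that depends on $a$ and the density. At these rates, symmetric policies are also within $O(N^{-1/2})$ of optimal for horizon $N$ under a hard budget. The boundary $|a|=1$ is sharp: for every $|a|>1$, separation fails at arbitrarily low rates for some symmetric Gaussian mixture. We also show that exact finite-horizon optimality, recently claimed for all symmetric disturbances, is false.
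\end{abstract}

\section{Introduction}

A wireless sensor can usually measure a plant far more often than it can afford to report. The design of such a networked control system has two parts: a scheduler that chooses when to transmit, and a controller that acts on what arrives. The two are coupled, because a controller that knows the scheduling rule learns something even when nothing arrives.

The coupling disappears under a \emph{symmetric policy}, that is, one for which the disturbance accumulated since the last update has conditional mean zero at the controller. The controller then runs a linear predictor, and the scheduler can be designed separately. Etcibasi, Koksal and Ekici \cite{EKE} document how often this restriction is imposed. Their main result \cite[Theorem~3]{EKE} states that it loses nothing in the finite-horizon scalar linear-quadratic regulator (LQR) problem, for any i.i.d.\ symmetric disturbance of finite variance.

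Earlier optimality proofs need the disturbance to be \emph{unimodal} as well. Lipsa and Martins \cite{LM} treated scalar remote estimation with a price per transmission, using the majorization method of Hajek, Mitzel and Yang \cite{HMY}. Nayyar et al.\ \cite{NBTV} covered hard energy budgets. Molin and Hirche \cite{MH} gave a proof based on alternating optimization. Chakravorty and Mahajan \cite{CM} solved the long-run problem under a rate constraint, and theirs is the positive result closest to ours. Soleymani et al.\ \cite{SBHJ} studied vector plants, but with Gaussian noise.

Much less is known without unimodality. Molin and Hirche \cite{MH} found numerically that, for $a=1$ and a bimodal Gaussian mixture, an asymmetric rule can reduce the priced cost by about $45\%$. The rule uses silence to reveal which mode occurred. Recent work on general noise turns to learned designs \cite{AMB}. We show below that the same mechanism contradicts \cite[Theorem~3]{EKE} as stated. The question is therefore when separation survives for multimodal disturbances.

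Our contributions are as follows. The disturbance always has an even density satisfying the regularity condition of Assumption~\ref{as}. It may have any number of modes.
\begin{itemize}
\item Suppose that $|a|=1$, or that $0<|a|<1$ and the disturbance is unbounded. We prove that separation is \emph{exactly} optimal for the long-run cost at all sufficiently low rates (Theorem~\ref{thm:main}). This covers the bimodal Gaussian mixtures of \cite{MH}: below a positive rate, signaling through silence gains nothing.
\item In the same regime, we identify the optimal threshold and show that symmetric policies are within $O(N^{-1/2})$ of optimal for the finite-horizon, hard-budget problem of \cite{EKE} (Theorem~\ref{thm:finite}).
\item We show by counterexamples that none of the following four conditions can be dropped: the long horizon, the low rate, the bound $|a|\le1$, and unboundedness when $|a|<1$ (Theorem~\ref{thm:neg}).
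\end{itemize}

We first reduce the control problem to an estimation problem, and then to a stopping problem for one interval between transmissions. We next establish the optimality of symmetric policies, describe the scheduler, and give the counterexamples. The longer proofs are in the appendices.

\section{System Model}

We use the model of \cite{EKE}, started from $X_0=0$. The plant is
\begin{equation}
X_{k+1}=aX_k+bU_k+W_k,\qquad a,b\neq0 .
\end{equation}

\begin{assumption}\label{as}
The $W_k$ are i.i.d.\ with an even density $f$ of bounded variation, and $\int|w|^p\,|df(w)|<\infty$ for every $p\ge0$. Their variance is $\sigma^2$.
\end{assumption}

Every symmetric finite mixture of Gaussian, Laplace or uniform densities qualifies. The assumption implies $f(w)=O(|w|^{-p})$ for every $p$.

The scheduler chooses $D_k\in\{0,1\}$ as a measurable function of $X_0,\dots,X_k$ and of past decisions and inputs. The link has a fixed delay $\tau\ge1$, so $U_k$ is a measurable function of $(D_j,D_jX_j)_{j\le k-\tau}$. A \emph{policy} specifies both rules. For $q,r>0$ let
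\[
J_N=\frac1N\,\E\Big[\sum_{k<N}(qX_k^2+rU_k^2)+qX_N^2\Big].
\]
We study the problem of \cite{EKE} and its long-run version:
\begin{align}
P_1^N:&\quad \min\ J_N &&\text{s.t.}\quad \textstyle\sum_{k<N}D_k\le Nr_s\ \text{ a.s.},\\
P_1^\infty:&\quad \min\ \limsup_{N}J_N &&\text{s.t.}\quad \limsup_N\tfrac1N\textstyle\sum_{k<N}\E D_k\le r_s .
\end{align}
The Riccati recursion is $P_N=q$ and
\[
L_k=\frac{abP_{k+1}}{r+b^2P_{k+1}},\qquad \Gamma_k=L_k^2(r+b^2P_{k+1}),\qquad P_k=q+a^2P_{k+1}-\Gamma_k .
\]
As $N-k$ grows, $P_k$ and $\Gamma_k$ increase and converge geometrically to limits $P$ and $\Gamma$. Let $L$ be the limiting gain, and put $J_0=P\sigma^2+\Gamma\sigma^2\sum_{i<\tau}a^{2i}$.

Let $\xi_0=0$, $\xi_{k+1}=a\xi_k+W_k$ be the uncontrolled state. An \emph{estimation scheme} consists of decisions $D_j$ that are functions of $W_0,\dots,W_{j-1}$, and estimates $\hat\xi_j$ that are measurable with respect to $\mathcal G_j=\sigma(D_i,D_i\xi_i:i\le j)$. Its error is $\Er_j=\xi_j-\hat\xi_j$. The following reduction is standard; see \cite{MH09} and \cite[Theorems~1 and~2]{EKE}.

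\begin{lemma}\label{lem:red}
(i) Let $N>\tau$. Every policy induces a scheme with the same transmissions for which
\begin{equation}\label{eq:red}
NJ_N\ \ge\ C_N+a^{2\tau}\sum_{j=0}^{N-\tau-1}\Gamma_{j+\tau}\,\E\Er_j^2 .
\end{equation}
Here $C_N=NJ_0+O(1)$ does not depend on the policy. Every scheme is induced by a policy for which equality holds.

(ii) Every scheme can be implemented with the constant gain $L$ so that, for all $N$,
\[
NJ_N\le NJ_0+a^{2\tau}\Gamma\sum_{j<N}\E\Er_j^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:red}.
\end{proof}

\section{Symmetric Policies}

\subsection{Estimation Error between Transmissions}

Let $t_j$ be the last transmission time not exceeding $j$, with $t_j=0$ if there is none. The next definition is \cite[Definition~2]{EKE} in our notation.

\begin{definition}
A policy or scheme is \emph{symmetric} if $\E[\xi_j\mid\mathcal G_j]$ equals the linear predictor $a^{j-t_j}\xi_{t_j}$ for every $j$.
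\end{definition}

The disturbance accumulated after a transmission is a copy of the process
\[
S_0=0,\qquad S_{m+1}=aS_m+W_m .
\]
After $m$ silent steps, a general estimator adds some offset $c_m$ to the linear predictor. As in \cite{MH}, we treat the offsets as free variables. For $\rho>0$ define
\begin{equation}\label{eq:Lambda}
\Lambda(\rho)=\sup_{c,\,T}\ \E\sum_{m<T}\big(\rho-(S_m-c_m)^2\big),\qquad
\Lambda_0(\rho)=\sup_{T}\ \E\sum_{m<T}\big(\rho-S_m^2\big).
\end{equation}
Here $c$ ranges over deterministic real sequences, and $T\ge1$ over bounded stopping times of $(S_m)$. Since $f$ is even, passing to $(-1)^mS_m$ shows that these problems depend on $a$ only through $|a|$.

\begin{lemma}\label{lem:cycle}
Suppose $\Lambda(\rho)<\infty$. Then, uniformly over all policies,
\begin{equation}\label{eq:lower}
J_N\ \ge\ J_0+a^{2\tau}\Gamma\Big(\rho-\frac{\Lambda(\rho)}N\sum_{k<N}\E D_k\Big)-O(N^{-1/2}).
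\end{equation}
For symmetric policies the same statement holds with $\Lambda_0$ in place of $\Lambda$.
\end{lemma}
\begin{proof}
Split $\{0,\dots,n-1\}$ into cycles that start at time $0$ and at the transmission times. Condition on the past at the start $t$ of a cycle. While the scheduler stays silent, $\hat\xi_{t+m}-a^m\xi_t$ is a fixed number $c_m$. The cycle length is a bounded stopping time of the new disturbances. So the conditional mean of $\sum(\rho-\Er_j^2)$ over the cycle is at most $\Lambda(\rho)$. Summing over cycles,
\[
\sum_{j<n}\E\Er_j^2\ \ge\ n\rho-\Lambda(\rho)\Big(1+\sum_{j<n}\E D_j\Big).
\]
Take $n=N-\tau-\lceil\sqrt N\rceil$. Then $\Gamma_{j+\tau}\ge\Gamma-O(1/N)$ for $j<n$, and \eqref{eq:red} gives \eqref{eq:lower}. For a symmetric policy, the linear predictor minimizes every $\E\Er_j^2$, and it has $c=0$.
\end{proof}

\subsection{The Unimodality Assumption in Prior Work}

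Lemma~\ref{lem:cycle} reduces separation to the equality $\Lambda=\Lambda_0$. The arguments of \cite{HMY,LM,NBTV} prove statements of this kind one step at a time, using the fact that convolution with a symmetric unimodal density preserves majorization. This fails for a general even density. One cannot simply group the steps, because high convolution powers of a density need not become unimodal \cite{BK}, and because the scheduler acts at every step.

The proof of \cite[Theorem~3]{EKE} does not use unimodality. It expands $\E(S_m-c_m)^2$ and drops the cross term because $S_m$ has mean zero given the past at the last update. However, this error is paid only on the event of silence, and on that event $S_m$ need not have mean zero.

\section{Optimality of Symmetric Policies}\label{sec:opt}

For $h>0$ let $T_h=\min\{m\ge1:|S_m|\ge h\}$. The \emph{threshold policy} $\pi_h$ is given by $D_0=0$ and
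\begin{align}
D_k&=\one\Big\{\Big|\sum_{i=t_{k-1}}^{k-1}a^{k-1-i}W_i\Big|\ge h\Big\},\\
U_k&=-L\Big(a^{k-t}X_t+\sum_{i=t}^{k-1}a^{k-1-i}bU_i\Big),\qquad t=t_{k-\tau},
\end{align}
where $t=0$ for $k<\tau$. The controller does not depend on $h$. The policy is symmetric, since reversing the signs of the disturbances after the last transmission preserves both their law and the silence.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold. Suppose that either
\begin{enumerate}
\item[(i)] $|a|=1$, or
\item[(ii)] $0<|a|<1$ and $f$ has unbounded support.
\end{enumerate}
Then there is $r_0>0$, depending only on $a$ and $f$, with the following property. For every $r_s\in(0,r_0)$ there is a threshold $h$ with $\E T_h=1/r_s$ such that $\pi_h$ is optimal for $P_1^\infty$ among all policies, for all $b\ne0$, $q,r>0$ and $\tau\ge1$. The optimal cost is
\begin{equation}\label{eq:Jstar}
J^*=J_0+a^{2\tau}\Gamma e^*,\qquad e^*=r_s\,\E\sum_{m<T_h}S_m^2 .
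\end{equation}
\end{theorem}

The proof uses the dynamic program for zero offsets. Define
\begin{equation}\label{eq:Q}
Q(y)=\sup_{T}\ \E\sum_{m<T}\big(\rho-(a^my+S_m)^2\big),\qquad V=Q_+=\max(Q,0),
\end{equation}
with $T$ as in \eqref{eq:Lambda}. Both functions are even, and $V(0)=\Lambda_0(\rho)$. Monotone convergence of the finite-horizon values gives $Q(y)=\rho-y^2+\E V(ay+W_0)$. Put $\rho_\infty=\infty$ in case (i) and $\rho_\infty=\sigma^2/(1-a^2)$ in case (ii).

\begin{proposition}\label{prop}
Under the hypotheses of Theorem~\ref{thm:main}, there is $\rho_0<\rho_\infty$ such that the following hold for $\rho\in(\rho_0,\rho_\infty)$.
\begin{enumerate}
\item[(a)] $Q$ is finite and continuous, and $Q(y)$ has the sign of $h-|y|$ for some $h=h(\rho)>0$. Moreover, $h(\rho)\to\infty$ as $\rho\uparrow\rho_\infty$.
\item[(b)] $\Lambda(\rho)=V(0)$.
\end{enumerate}
\end{proposition}
\begin{proof}
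See Appendix~\ref{app:one} for case (i) and Appendix~\ref{app:stable} for case (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both cases $T_h$ has exponential tails. The $S_m$ with $m\ge1$ have densities, so $\E T_h$ is continuous in $h$, and it tends to infinity with $h$. For fixed $y$, $Q(y)$ is finite and convex in $\rho$, hence continuous. By (a), $h(\rho)$ is therefore continuous. So every small $r_s$ equals $1/\E T_{h(\rho)}$ for some $\rho\in(\rho_0,\rho_\infty)$.

Fix this $\rho$. The process $V(S_m)+\sum_{i<m}(\rho-S_i^2)$ stopped at $T_h$ is a martingale with bounded increments, and $V(S_{T_h})=0$. Together with (b), this gives $\Lambda(\rho)=\E\sum_{m<T_h}(\rho-S_m^2)$, that is,
\begin{equation}\label{eq:estar}
e^*=\rho-r_s\Lambda(\rho).
\end{equation}
By Lemma~\ref{lem:cycle}, every feasible policy costs at least $J^*$. By the renewal-reward theorem, used as in \cite{CM}, $\pi_h$ has rate $r_s$ and long-run mean-square error $e^*$. Lemma~\ref{lem:red}(ii) shows that it costs at most $J^*$.
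\end{proof}

The two cases of Proposition~\ref{prop} hold for different reasons. For a stable plant, the error is rarely near the threshold and its past is forgotten geometrically. Departing from the threshold rule then costs more than the offsets can recover.

For $|a|=1$ we prove a majorization inequality for the value functions, one level set at a time. If the level set contains a long interval, symmetry of $f$ suffices. If the level is high, no transmission is imminent, so many steps can be grouped into a nearly unimodal one. Both arguments leave an error smaller than any power of $1/h$. To remove this error, we show that it is quadratic in the offsets, apart from one eigenmode whose sign is favorable.

The comparison of value functions follows the idea of \cite{HMY,LM}, and the treatment of long intervals is a form of reflection coupling. Chen and Sun \cite{CS} also went beyond unimodal steps in a rearrangement argument, for a different problem on the range of a lattice walk.

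\section{Optimal Scheduling Policy}

The threshold in Theorem~\ref{thm:main} is found from the single equation $\E T_h=1/r_s$. It does not involve $b,q,r$ or $\tau$. Optional stopping for $S_m^2$ and $S_m^4$ gives
\[
e^*=\frac{\sigma^2-r_s\E S_{T_h}^2}{1-a^2}\quad(|a|<1),\qquad
e^*=\frac{r_s\E S_{T_h}^4-\E W_0^4}{6\sigma^2}\quad(|a|=1).
\]
For $|a|=1$ we also have $\E S_{T_h}^2=\sigma^2/r_s$, and the overshoot satisfies $\E(|S_{T_h}|-h)^4\le\E W_0^4/r_s$. Hence $h\sim\sigma/\sqrt{r_s}$ and $e^*\sim\sigma^2/(6r_s)$ as $r_s\to0$.

The same threshold can be used under a hard budget if a small reserve is kept. Let $J_N^*$ be the optimal value of $P_1^N$, and let $J_N^{\rm sym}$ be its value over symmetric policies.

\begin{theorem}\label{thm:finite}
Under the hypotheses of Theorem~\ref{thm:main}, fix $r_s\in(0,r_0)$ and $b,q,r,\tau$. Then
\[
J^*-O(N^{-1/2})\ \le\ J_N^*\ \le\ J_N^{\rm sym}\ \le\ J^*+O(N^{-1/2}).
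\]
\end{theorem}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:cycle} and \eqref{eq:estar}.

For the upper bound let $B=\lfloor Nr_s\rfloor$ and $K=\lceil\sqrt N\rceil$. Run $\pi_h$ until its $(B-K)$th transmission, at time $t$. The expected total squared error of these cycles is $(B-K)e^*/r_s\le Ne^*$. The time $t$ has mean $N-O(\sqrt N)$ and variance $O(N)$, so $Y=(N-t)_+$ satisfies $\E Y^2=O(N)$.

During the remaining $Y$ steps, transmit once every $\lceil Y/K\rceil$ steps. This respects the budget and keeps the policy symmetric. Since $|a|\le1$, it adds an expected squared error of at most $\sigma^2\E Y^2/K=O(\sqrt N)$. Now apply Lemma~\ref{lem:red}(ii).
\end{proof}

\section{Counterexamples}

We say that \emph{separation fails} for a problem if some feasible policy costs strictly less than the infimum over feasible symmetric policies. Every density below satisfies Assumption~\ref{as}.

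\begin{theorem}\label{thm:neg}
Fix $b\ne0$, $q,r>0$ and $\tau\ge1$.
\begin{enumerate}
\item[(a)] For every $|a|>1$ there is a symmetric mixture of three Gaussians for which separation fails for $P_1^\infty$ along a sequence of rates tending to zero.
\item[(b)] For every $a\ne0$ there is a symmetric mixture of two Gaussians for which separation fails for $P_1^N$ whenever $2\le\lfloor Nr_s\rfloor\le N-\tau-2$.
\item[(c)] There is a symmetric mixture of two Gaussians for which separation fails for $P_1^\infty$ at $r_s=1/2$, for every $0<|a|\le1$.
\item[(d)] If $0<|a|\le1/4$ and $|W_k|$ is uniform on $[0.95,1]$, then separation fails for $P_1^\infty$ at every $r_s\in(0,1/2]$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:neg}.
\end{proof}

Parts (b)--(d) use the mode-signaling mechanism of \cite{MH}. Part (b) disproves \cite[Theorem~3]{EKE} as stated, and shows that $J_N^{\rm sym}-J_N^*$ in Theorem~\ref{thm:finite} can be positive for all large $N$. Part (a) holds because an unstable plant never averages out its first few disturbances. Combining it with Theorem~\ref{thm:main} gives an exact boundary.

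\begin{corollary}
For $a\ne0$, the following are equivalent: (1) $|a|\le1$; (2) for every symmetric finite mixture of Gaussian densities, separation holds for $P_1^\infty$ at all sufficiently low rates.
\end{corollary}

\section{Conclusion}

Symmetry of the disturbance alone does not give separation under intermittent feedback. For the long-run cost and a regular even density, a low enough rate can take the place of unimodality, provided that $|a|=1$, or that $|a|<1$ and the noise is unbounded. The threshold scheduler and linear controller are then exactly optimal, and no such general statement holds for any $|a|>1$. Our proof does not give a useful numerical value of $r_0$, and it does not cover disturbances with atoms.

\appendix

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}

We may assume $J_N<\infty$. Completing squares gives
\[
NJ_N=\sum_{k<N}P_{k+1}\sigma^2+\sum_{k<N}\Gamma_k\,\E(X_k+U_k/L_k)^2 .
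\]
The difference $X_k-\xi_k$ is a linear function of past inputs. By induction on time, the controller's information at time $j+\tau$ is $\mathcal G_j$, and $D_j$ is a function of $W_0,\dots,W_{j-1}$. For $k=j+\tau$ put $\hat\xi_j=-a^{-\tau}(X_k-\xi_k+U_k/L_k)$, which is $\mathcal G_j$-measurable. Then
\[
X_k+U_k/L_k=a^\tau\Er_j+\sum_{i<\tau}a^{\tau-1-i}W_{j+i},
\]
and the last sum is centered and independent of $\Er_j$. For $k<\tau$ the inputs are deterministic, so $\E(X_k+U_k/L_k)^2\ge\E\xi_k^2$, with equality if these inputs vanish. This proves \eqref{eq:red}. Conversely, given a scheme, the formula for $\hat\xi_j$ defines the inputs recursively, and the scheduler can recover the disturbances from its observations.

For (ii), repeat the calculation with terminal weight $P\ge q$, for which $L_k=L$ and $\Gamma_k=\Gamma$. \qed

\section{Proof of Proposition~\ref{prop} for \texorpdfstring{$|a|=1$}{|a|=1}}\label{app:one}

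Take $a=1$ and set $H^2=3\rho+\E W_0^4/(2\sigma^2)$. Throughout, $H$ is larger than a constant depending only on $f$. We use three symbols whose values may change from line to line:
\begin{itemize}
\item $C$ is a positive constant;
\item $\pol$ is a quantity of the form $CH^C$;
\item $\tin$ is a nonnegative function of $H$ that is $O(H^{-p})$ for every $p$.
\end{itemize}
None of them depends on the offsets, the time index, or the sets considered below. For a function $\nu$, let $\|\nu\|$ be its $L^1$ norm plus its total variation.

The characteristic function $\hat f(\omega)$ is real, even and smooth. Its modulus is at most $e^{-\omega^2/C}$ near $0$, is bounded away from $1$ elsewhere, and is $O(1/|\omega|)$. In particular $\|f^{*j}\|_\infty\le Cj^{-1/2}$.

The stopping times in \eqref{eq:Lambda} are bounded, so it suffices to consider offsets $c$ that are eventually constant. Fix such a sequence, and define
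\[
Q_k(y)=\sup_T\ \E\sum_{m<T}\big(\rho-(y+S_m-c_{k+m})^2\big),\qquad V_k=(Q_k)_+ .
\]
Then
\begin{equation}\label{eq:bell}
Q_k(y)=\rho-(y-c_k)^2+(f*V_{k+1})(y),
\end{equation}
and $Q_k=Q(\cdot-c_k)$ for large $k$. For part (b) we must show $V_0(0)\le V(0)$.

\subsection{Rough bounds}

\begin{lemma}\label{lem:rough}
We have $V_k\le CH^4$, and $V_k$ is $CH^3$-Lipschitz. If $Q_k(y)>0$, there is a slope $p$ with $|p|\le CH^3$ such that
\begin{equation}\label{eq:semi}
Q_k(y+s)\ge Q_k(y)+ps-CH^2s^2\qquad(s\in\R).
\end{equation}
Moreover, $V$ vanishes outside $[-H,H]$, and on this interval $V(y)=(H^2-y^2)^2/(6\sigma^2)+O(H^3)$.
\end{lemma}
\begin{proof}
Write $e_m=y+S_m-c_{k+m}$, and split time into blocks of length $n=\lceil C_1\rho\rceil$. Given the past at the start of a block, the expected number of its steps with $e_m^2\le24\rho$ is at most $1+C\sqrt{\rho n}$. This is at most $n/20$ if $C_1$ is large.

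Let $\zeta$ be the sum of $2\rho-e_m^2$ over the block, divided by $2\rho n$. Then $\zeta\le1$ always, and $\zeta\le-5$ with conditional probability at least $0.9$. So the conditional mean of $e^\zeta$ is at most $0.1e+e^{-5}<1$. By the maximal inequality for nonnegative supermartingales, the supremum of the partial sums of the $\zeta$'s has mean at most $1$. Allowing for one incomplete block,
\[
\E\sum_{m<T}(2\rho-e_m^2)\le4\rho n\le CH^4\qquad\text{for every bounded }T .
\]
Thus $V_k\le CH^4$. Any $T$ with nonnegative expected reward also has $\E T\le CH^2$ and $\E\sum_{m<T}e_m^2\le CH^4$.

Using the same $T$, as a function of the disturbances, from $y+s$ changes the reward by $-2s\,\E\sum_{m<T}e_m-s^2\E T$. By Cauchy--Schwarz, the linear coefficient is $O(H^3)$. Passing to the limit along nearly optimal $T$ gives \eqref{eq:semi}, which implies the Lipschitz bound.

For the last claim we use the quartic martingale familiar from the sampling of Brownian motion; see, e.g., \cite{RMB}. The function $F(y)=(H^2-y^2)^2/(6\sigma^2)$ satisfies $f*F-F=y^2-\rho$. Hence
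\[
\E\sum_{m<T}\big(\rho-(y+S_m)^2\big)=F(y)-\E F(y+S_T).
\]
The function $F\one_{\{|y|\ge H\}}$ is a convex minorant of $F$, so Jensen's inequality gives $V\le F\one_{[-H,H]}$. For the lower bound, let $T$ be the exit time from $(-H,H)$, approximated by its truncations. Then $\E T\le CH^2$, and the overshoot $O$ satisfies $\E O^4\le\E T\,\E W_0^4\le CH^2$. Therefore $\E F(y+S_T)\le C(H^2\E O^2+\E O^4)\le CH^3$.
\end{proof}

\subsection{Grouping steps}

Let $\ell=\lceil H^{1/4}\rceil$, and let $f_0$ be the density of $W_0$ conditioned on $|W_0|\le\ell$. By Assumption~\ref{as}, $\|f-f_0\|\le\tin$, and the variance $\sigma_0^2$ of $f_0$ differs from $\sigma^2$ by at most $\tin$.

\begin{lemma}\label{lem:u}
There is an even probability density $u$, nonincreasing on $[0,\infty)$ and supported in $[-\ell^2,\ell^2]$, with $\|f_0^{*\ell}-u\|\le\tin$.
\end{lemma}
\begin{proof}
We use the Edgeworth expansion. Let $\gamma$ be the density of $S_\ell/(\sigma\sqrt\ell)$, and fix an integer $p$. Taylor expansion of $\log\hat f$ gives, for $|\omega|\le\ell^{1/8}$,
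\[
\hat\gamma(\omega)=e^{-\omega^2/2}\Big(1+\sum_{j=1}^{p-1}\ell^{-j}\pi_j(\omega)+O\big(\ell^{-p}(1+|\omega|)^{4p}\big)\Big),
\]
where the $\pi_j$ are even polynomials. By the bounds on $\hat f$, the integral of $|\omega\hat\gamma(\omega)|$ over $|\omega|>\ell^{1/8}$ is $O(\ell^{-p})$. Fourier inversion gives, uniformly in $x$,
\[
\gamma'(x)=-\frac{xe^{-x^2/2}}{\sqrt{2\pi}}\Big(1+\sum_{j=1}^{p-1}\ell^{-j}\tilde\pi_j(x)\Big)+O(\ell^{-p})
\]
for some polynomials $\tilde\pi_j$. For large $\ell$ the main term is nonpositive on $[0,\log\ell]$, and it is $O(\ell^{-p})$ beyond.

So the positive variation of $f^{*\ell}$ on $[0,\ell^2]$ is at most $\tin$. The same holds for $f_0^{*\ell}$, since $\|f^{*\ell}-f_0^{*\ell}\|\le\ell\|f-f_0\|$. Let $u(s)$ be the negative variation of $f_0^{*\ell}$ on $[|s|,\infty)$, normalized to have integral one.
\end{proof}

Put $\theta_0=H^{15/4}$. We will use the representation
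\begin{equation}\label{eq:rep}
Q_k(y)=\sum_{j<n}\big(\rho-j\sigma_0^2-(y-c_{k+j})^2\big)+(g*V_{k+n})(y)+\sum_{j=1}^n(\nu_j*V_{k+j})(y),
\end{equation}
in which the $\nu_j$ are even, do not depend on $c$ or $k$, and satisfy $\|\nu_j\|\le\tin$. It holds in two situations.
\begin{itemize}
\item With $(n,g)=(1,f_0)$ and $\nu_1=f-f_0$, it holds for all $y$.
\item With $(n,g)=(\ell,u)$, it holds whenever $Q_k(y)>\theta_0$.
\end{itemize}
For the second, \eqref{eq:bell} and the Lipschitz bound give $V_{i+1}(y)\ge Q_i(y)-CH^3$. Since $H^3\ell^2=o(\theta_0)$, it follows that $V_{k+j}=Q_{k+j}$ on $[y-\ell^2,y+\ell^2]$ for $j\le\ell$. Now iterate the first representation. This gives $\nu_j=f_0^{*(j-1)}*(f-f_0)$, with $f_0^{*\ell}-u$ added to $\nu_\ell$.

Because $V_i\ge Q_i$, the same iteration shows that \eqref{eq:rep} holds with ``$\ge$'' at every $y$. All of this applies to $Q$ and $V$ by taking $c=0$.

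\begin{lemma}\label{lem:mono}
$Q'(y)\le-y$ for $y\ge0$.
\end{lemma}
\begin{proof}
Let $\mu=\operatorname{ess\,sup}_{y>0}V'(y)$, which is finite and nonnegative. Each $\nu_j*V$ is even and has second derivative at most $CH^3\|\nu_j\|$ in modulus. So its derivative at $y\ge0$ is at most $\tin y$.

For $y\ge\ell$, use \eqref{eq:rep} with $n=1$ and $(f_0*V)'(y)\le\mu$. For $0\le y<\ell$ we have $Q(y)>\theta_0$, so we may use $n=\ell$. Since $\|u\|_\infty\le1/2$,
\[
(u*V)'(y)=\int_0^\infty V'(s)\big(u(s-y)-u(s+y)\big)\,ds\le\mu\int_{-y}^yu\le\mu\min(1,y).
\]
In both ranges $Q'(y)\le-y+\mu\min(1,y)$. Hence $\mu\le(\mu-1)_+$, which forces $\mu=0$.
\end{proof}

Thus $Q$ has a unique positive zero $h$, and
\begin{equation}\label{eq:nondeg}
|Q(y)|\ge|y^2-h^2|/2 .
\end{equation}
Lemma~\ref{lem:rough} gives $h/H\to1$. This proves part (a) of the proposition.

\subsection{The killed walk}

Define
\[
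I=[-h,h],\qquad \lambda=\frac{\pi^2\sigma^2}{8h^2},\qquad \varphi(y)=\cos\Big(\frac{\pi y}{2h}\Big)\one_I(y),\qquad K_{h'}v=f*(\one_{[-h',h']}v),
\]
and write $K=K_h$. Inner products are taken in $L^2(I)$. Since $\varphi(y)\ge\cos(\pi y/2h)$ on $[-3h,3h]$, both pairs $(n,g)$ satisfy
\begin{equation}\label{eq:sub}
g*\varphi\ \ge\ \hat g(\pi/2h)\,\varphi\ \ge\ e^{-1.1\lambda n}\varphi .
\end{equation}
Next, fix $\epsilon\in(0,1)$. For large $H$ and $h'\in[h,2h]$,
\begin{equation}\label{eq:surv}
\|K_{h'}^j1\|_\infty\le C_\epsilon\exp\big(-(1-\epsilon)(h/h')^2\lambda j\big).
\end{equation}
To see this, let $h''=h'(1-\epsilon)^{-1/4}$ and $\chi(y)=\cos(\pi y/2h'')$. On $[-h',h']$ the function $\chi$ is bounded below by a positive constant depending on $\epsilon$, and $K_{h'}\chi\le\hat f(\pi/2h'')\chi+\Pr(|W_0|>h''-h')$. Iterating gives \eqref{eq:surv}.

On $L^2(I)$ the operator $K$ is compact and self-adjoint, with a nonnegative kernel. Its norm $\kappa$ is therefore an eigenvalue, with an even nonnegative eigenfunction $\psi$ of norm one. Extend $\psi$ to $\R$ by $\psi=\kappa^{-1}K\psi$.

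\begin{lemma}\label{lem:spec}
We have $\kappa=1-(1+o(1))\lambda$, $\|\psi\|_\infty\le C$, and $\psi\ge h^{-1/2}/C$ on $[-h/2,h/2]$. For bounded even $v$ and $j\ge0$,
\begin{equation}\label{eq:gap}
\|K^jv-\kappa^j\langle v,\psi\rangle\psi\|_\infty\le\pol\,e^{-3\lambda j}\|v\|_\infty .
\end{equation}
\end{lemma}
\begin{proof}
The function $\bar\varphi=\varphi/\sqrt h$ has norm one. The first inequality in \eqref{eq:sub} gives $\langle\bar\varphi,K\bar\varphi\rangle\ge1-\lambda-\tin$. Together with \eqref{eq:surv}, this gives the estimate of $\kappa$.

Embed $I$ in a circle of length $2h+2\ell$. Up to an operator of norm $\tin$, $K$ is the compression to $I$ of convolution by $f_0$ on this circle. On even functions, that convolution has the eigenvalues $\hat f_0(\pi i/(h+\ell))$, $i\ge0$. For $i\ge1$ their moduli are at most $1-(4-o(1))\lambda$. By the min--max principle, $K$ has norm at most $1-3\lambda$ on the even functions orthogonal to $\psi$. Since $\|Kv\|_\infty\le\|f\|_2\|v\|_{L^2(I)}$, we obtain \eqref{eq:gap} and $\|\psi\|_\infty\le C$.

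Let $\alpha=\langle\bar\varphi,\psi\rangle\ge0$. From $1-\lambda-\tin\le\kappa\alpha^2+(1-3\lambda)(1-\alpha^2)$ we get $\alpha\to1$. So $z=\one_I\psi-\bar\varphi$ satisfies $\|z\|_2=o(1)$ and
\[
\langle z,(1-K)z\rangle=(1-\kappa)(1-2\alpha)+\langle\bar\varphi,(1-K)\bar\varphi\rangle=o(\lambda).
\]
By Fourier inversion, Cauchy--Schwarz and Plancherel's identity,
\[
\|f*z\|_\infty^2\le C\int|\hat z|^2(1-\hat f+\lambda)\cdot\int\frac{\hat f^2}{1-\hat f+\lambda}=o(\lambda)\,O(\lambda^{-1/2})=o(1/h).
\]
Thus $\kappa\psi=f*\bar\varphi+o(h^{-1/2})$ uniformly, which gives the lower bound on $\psi$.
\end{proof}

\subsection{The effect of the offsets}

Set $d_k=c_{k+1}-c_k$, $\bar d_k=\min(1,|d_k|)$, and
\[
\Delta_k=\sum_{j\ge0}e^{-1.2\lambda j}\,\bar d_{k+j}^{\,2}.
\]
Then $\Delta_k\le CH^2$ and $\Delta_{k+j}\le e^{1.2\lambda j}\Delta_k$. Write $\tilde Q_k=Q_k(c_k+\cdot)$ and $\tilde V_k=V_k(c_k+\cdot)$. Let $v_k$ be the even part of $Q-\tilde Q_k$, and let $\varepsilon_k=\|Q-\tilde Q_k\|_\infty$. By \eqref{eq:nondeg}, the set $\{|Q|\le\varepsilon_k\}$ has measure at most $8\varepsilon_k/h$. Outside this set $Q$ and $\tilde Q_k$ have the same sign, so
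\begin{equation}\label{eq:lin}
\|V-\tilde V_k-\one_I(Q-\tilde Q_k)\|_1\le C\varepsilon_k^2 .
\end{equation}

\begin{lemma}\label{lem:mode}
We have $\varepsilon_k^2\le\pol\Delta_k$. There are real numbers $A_k$ with
\[
\|v_k-A_k\psi\|_\infty\le\pol\Delta_k,\qquad |A_k-\kappa A_{k+1}|\le\pol\Delta_k .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: contraction.} Let $(\mathcal BG)(y)=\rho-y^2+(f*G_+)(y)$. This map is monotone, is nonexpansive in the supremum norm, and fixes $Q$. We claim that, if $G_+\le CH^4$,
\begin{equation}\label{eq:contr}
\|\mathcal B^jG-Q\|_\infty\le Ce^{-0.9\lambda j}\|G-Q\|_\infty .
\end{equation}
Let $\bar V$ be the function $V$ for the parameter $1.01\rho$. By Lemma~\ref{lem:rough}, it vanishes outside $[-h',h']$, where $h'=1.01h$. If $G_+\le\bar V+x$ for a constant $x\ge0$, then $(\mathcal BG)_+\le\bar V+(x-0.01\rho)_+$. So $(\mathcal B^jG)_+\le\bar V$ for all $j\ge j_0$, where $j_0=O(H^2)=O(1/\lambda)$. For these $j$ we have $|\mathcal B^{j+1}G-Q|\le K_{h'}|\mathcal B^jG-Q|$, and \eqref{eq:surv} gives \eqref{eq:contr}.

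\emph{Step 2: the bound on $\varepsilon_k$.} We have $\tilde Q_k(y)=\rho-y^2+(f*\tilde V_{k+1})(y-d_k)$, so $\|\tilde Q_k-\mathcal B\tilde Q_{k+1}\|_\infty\le CH^4\bar d_k$. Choose $j_1=O(1/\lambda)$ so that the factor in \eqref{eq:contr} is at most $e^{-0.8\lambda j_1}$. Then
\[
\varepsilon_k\le CH^4\sum_{j<j_1}\bar d_{k+j}+e^{-0.8\lambda j_1}\varepsilon_{k+j_1}.
\]
Since $\varepsilon_k=0$ for large $k$, iteration gives $\varepsilon_k\le CH^4\sum_je^{-0.8\lambda j}\bar d_{k+j}$. Cauchy--Schwarz, with $0.8=0.6+0.2$, yields $\varepsilon_k^2\le\pol\Delta_k$.

\emph{Step 3: the even part.} Put $F=f*V$ and $w=f*(V-\tilde V_{k+1})$. Then
\[
Q-\tilde Q_k=\big[F-F(\cdot-d_k)\big]+w(\cdot-d_k).
\]
Since $F$ is even, the even part of the bracket is a centered second difference of $F$. It is at most $\pol\bar d_k^{\,2}$ in modulus. Also $\|w(\cdot-d_k)-w\|_\infty\le C\varepsilon_{k+1}\bar d_k$. With \eqref{eq:lin} we get $v_k=Kv_{k+1}+s_k$, where $s_k$ is even and $\|s_k\|_\infty\le\pol\Delta_k$.

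Hence $v_k=\sum_jK^js_{k+j}$, a finite sum. Define $A_k=\sum_j\kappa^j\langle s_{k+j},\psi\rangle$. Then $A_k-\kappa A_{k+1}=\langle s_k,\psi\rangle$, and \eqref{eq:gap} gives $\|v_k-A_k\psi\|_\infty\le\pol\sum_je^{-3\lambda j}\Delta_{k+j}\le\pol\Delta_k$.
\end{proof}

For a bounded measurable set $E$ of measure $2t>0$, write $E^*=[-t,t]$ and
\[
M_x=\int_E(y-x)^2dy-\int_{E^*}y^2dy\ \ge0 .
\]
If $\bar x$ is the centroid of $E$, then $M_x=M_{\bar x}+2t(x-\bar x)^2$.

\begin{lemma}\label{lem:set}
For even $\nu$ with $\|\nu\|<\infty$ and $1\le j\le\ell$,
\[
\Big|\int_E\nu*V_{k+j}-\int_{E^*}\nu*V+\kappa^{-j}A_k\int_{E^*}\nu*(\one_I\psi)\Big|\le\pol\,\|\nu\|\,(M_{c_k}+t\Delta_k).
\]
\end{lemma}
\begin{proof}
If $G$ has a Lipschitz derivative, then
\begin{equation}\label{eq:cvx}
\Big|\int_EG-\int_{\bar x+E^*}G\Big|\le\tfrac12\|G''\|_\infty M_{\bar x}.
\end{equation}
Indeed, subtracting the affine interpolant of $G$ at $\bar x\pm t$ does not change the left side. The remainder is at most $\frac12\|G''\|_\infty|(y-\bar x)^2-t^2|$ in modulus. Finally, $\one_E-\one_{\bar x+E^*}$ has the sign of $(y-\bar x)^2-t^2$ wherever it is nonzero, up to a null set.

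Put $i=k+j$, $s=\bar x-c_i$ and $\bar s=\min(1,|s|)$. Then $(\nu*V_i)(c_i+\cdot)=F-w$, where $F=\nu*V$ and $w=\nu*(V-\tilde V_i)$. We make three replacements.
\begin{itemize}
\item By \eqref{eq:cvx}, replacing $\int_E\nu*V_i$ by $\int_{s+E^*}(F-w)$ costs at most $\pol\|\nu\|M_{\bar x}$.
\item Replacing $s+E^*$ by $E^*$ costs at most $\pol\|\nu\|t\bar s^2$ for the even function $F$, and at most $C\|\nu\|t\varepsilon_i\bar s$ for $w$.
\item Only the even part of $w$ contributes to $\int_{E^*}w$. By \eqref{eq:lin} and Lemma~\ref{lem:mode}, replacing this integral by $\kappa^{-j}A_k\int_{E^*}\nu*(\one_I\psi)$ costs at most $\pol\|\nu\|t\Delta_k$.
\end{itemize}
To finish, use $\varepsilon_i^2\le\pol\Delta_k$ and $\bar s\le|\bar x-c_k|+\sum_{l<j}\bar d_{k+l}$. The latter gives $t\bar s^2\le\pol(M_{c_k}+t\Delta_k)$.
\end{proof}

\subsection{Rearrangement}

Let $G$ and $G_0$ be nonnegative and integrable, with $G_0$ even and nonincreasing on $[0,\infty)$. Write $G\prec G_0$ if $\int_EG\le\int_{E^*}G_0$ for every set $E$ of finite measure. A sufficient condition is
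\begin{equation}\label{eq:level}
\int(G-\theta)_+\le\int(G_0-\theta)_+\qquad\text{for all }\theta\ge0,
\end{equation}
as one sees by taking $\theta=G_0(t)$.

\begin{lemma}\label{lem:rearr}
Let $G\prec G_0$ and let $E$ be bounded. Then $\int_Eg*G\le\int_{E^*}g*G_0$ holds for $g=u$. It also holds for $g=f_0$ if $E$ contains an interval of length $2\ell$.
\end{lemma}
\begin{proof}
Riesz's inequality \cite[Theorem~3.7]{LL} says that, for nonnegative functions, $\int F_1\,(F_2*F_3)$ does not decrease when each $F_i$ is replaced by its symmetric decreasing rearrangement $F_i^*$. So $\int_Eu*G\le\int G^*\,(u*\one_{E^*})$. The function $u*\one_{E^*}$ is a mixture of indicators of centered intervals. Hence $G^*$ may be replaced by $G_0$, which proves the first claim.

For the second, fix $0<w\le\ell$ and let $z$ be the measure of $(E+w)\setminus(E-w)$. The set $E$ meets every coset of $2w\mathbb Z$. If $y$ is its largest point in a coset, then $y+w\in(E+w)\setminus(E-w)$. So this difference also meets every coset, and $z\ge2w$.

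The union and the intersection of $E+w$ and $E-w$ have measures $2t+z$ and $2t-z$. The function $\Psi(x)=\int_{-x/2}^{x/2}G_0$ is concave, so
\begin{align*}
\int_{E+w}G+\int_{E-w}G&\le\Psi(2t+z)+\Psi(2t-z)\\
&\le\Psi(2t+2w)+\Psi(2t-2w)=\int_{E^*+w}G_0+\int_{E^*-w}G_0 .
\end{align*}
Integrate against $f_0(w)$ over $0<w\le\ell$.
\end{proof}

For an even locally Lipschitz function $\chi$, the layer-cake formula gives
\begin{equation}\label{eq:layer}
\mathcal D(\chi,x):=\int_{E^*}\chi-\int_E\chi(\cdot-x)=\int_0^\infty\big(-\chi'(s)\big)\,\Omega_x(s)\,ds,
\end{equation}
where $\Omega_x(s)=2\min(s,t)-|E\cap[x-s,x+s]|\ge0$. In particular $M_x=\int_0^\infty2s\,\Omega_x(s)\,ds$. Since $-\varphi'(s)\le s/2$, we also have $\mathcal D(\varphi,x)\le M_x/4$.

\begin{lemma}\label{lem:slack}
For both pairs $(n,g)$,
\[
\frac14\sum_{j<n}M_{c_{k+j}}+\mathcal D(g*\varphi,c_{k+n})+\int_{E^*}(V-Q)\ \ge\ \frac{t}{CH^2}\sum_{j<n}\bar d_{k+j}^{\,2}.
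\]
\end{lemma}
\begin{proof}
Fix $w_0\in(0,1]$ with $\Pr(W_0>w_0)>0$. Both densities $g$ give mass at least $1/C$ to $(w_0,\infty)$, and both are supported in $[-h/4,h/4]$. On $[0,h/2]$ we have $g*\varphi=\hat g(\pi/2h)\varphi$. For $s\ge h/2$, the derivative $(g*\varphi)'(s)$ averages $\varphi'$ over points to the right of $h/4$, and $\varphi'\le-1/(CH)$ on $(h/4,h)$. It follows that $g*\varphi$ is nonincreasing on $[0,\infty)$, with
\begin{equation}\label{eq:slope}
-(g*\varphi)'(s)\ge s/(CH^2)\qquad(0\le s\le h+w_0).
\end{equation}
So all three terms on the left side of the lemma are nonnegative.

If $t>h+w_0/2$, then \eqref{eq:nondeg} gives $\int_{E^*}(V-Q)\ge h(t-h)^2\ge t/C$. This suffices, because $n\le H^2$.

Now let $t\le h+w_0/2$. For $j<n-1$ we have $M_{c_{k+j}}+M_{c_{k+j+1}}\ge t\,d_{k+j}^2$. For the last increment, put $x=c_{k+n-1}$, $x'=c_{k+n}$ and $d=\min(w_0,|x-x'|)$. The intervals of radius $s$ about $x$ and $x'$ overlap in length at most $(2s-d)_+$. So for $t\le s\le t+d/4$,
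\[
\Omega_x(s)+\Omega_{x'}(s)\ge2t-(2s-d)_+\ge\min(2t,d/2).
\]
By \eqref{eq:layer} and \eqref{eq:slope},
\[
M_x+\mathcal D(g*\varphi,x')\ge\frac1{CH^2}\cdot\frac d4\Big(t+\frac d8\Big)\min\Big(2t,\frac d2\Big)\ge\frac{td^2}{CH^2}.
\]
Since $d\ge w_0\bar d_{k+n-1}$, adding these bounds proves the lemma.
\end{proof}

\subsection{The induction}

Let $\delta=H^{-3}$, so that $\delta\Delta_k\le1$. We prove by backward induction that
\begin{equation}\label{eq:hyp}
G_k:=\big(Q_k-\varphi(\cdot-c_k)\big)_+\ \prec\ \bar G_k:=V-(1+\delta\Delta_k)\varphi .
\end{equation}
By Lemma~\ref{lem:mono}, $\bar G_k$ is nonnegative and nonincreasing on $[0,\infty)$. Since
\begin{equation}\label{eq:VG}
V_k\le G_k+\varphi(\cdot-c_k),
\end{equation}
statement \eqref{eq:hyp} implies $V_k\prec V$. By continuity this gives $\sup V_0\le V(0)$, which is part (b) of the proposition.

For large $k$ we have $\Delta_k=0$ and $G_k=\bar G_k(\cdot-c_k)$, so \eqref{eq:hyp} holds. Assume it for all indices larger than $k$. We verify \eqref{eq:level}. Fix $\theta\ge0$ and let $E=\{G_k>\theta\}$, which we may assume nonempty. By \eqref{eq:bell} and Lemma~\ref{lem:rough}, $E$ is open and lies within $CH^2$ of $c_k$. So its measure $2t$ satisfies $0<t\le CH^2$.

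\medskip\noindent\emph{Case 1: $\theta<\theta_0$ and $E$ contains no interval of length $2\ell$.}
Let $y\in E$, and take $p$ from \eqref{eq:semi}. There is $s$ with $|s|\le2\ell$, $ps\ge0$ and $y+s\notin E$. Hence $G_k(y)-\theta\le1+CH^2\ell^2$, and $\int(G_k-\theta)_+\le CH^{9/2}$. On the other hand, Lemma~\ref{lem:rough} gives $\int(\bar G_k-\theta)_+\ge H^5/C$.

\medskip\noindent\emph{Case 2: all other $\theta$.}
Take $(n,g)=(\ell,u)$ if $\theta\ge\theta_0$, and $(n,g)=(1,f_0)$ otherwise. Then \eqref{eq:rep} holds on $E$, and Lemma~\ref{lem:rearr} applies. Write $M=M_{c_k}$ and $\Phi=\int_{E^*}\varphi$, so that $t/\pol\le\Phi\le2t$. Define
\begin{align}
\Xi&=\int_E\big(Q_k-\varphi(\cdot-c_k)\big)-\int_{E^*}(V-\varphi)\notag\\
&=\Big(\int_EQ_k-\int_{E^*}Q\Big)-\int_{E^*}(V-Q)+\mathcal D(\varphi,c_k).\label{eq:Xi}
\end{align}
It suffices to show that $\Xi\le-\delta\Delta_k\Phi$, because then
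\[
\int(G_k-\theta)_+=\int_E(G_k-\theta)\le\int_{E^*}(\bar G_k-\theta)\le\int(\bar G_k-\theta)_+ .
\]
We bound $\Xi$ in two ways. Both use a lower bound on $A_k$. From $V_{k+1}\prec V$ we get $\int_Iv_{k+1}\ge0$. Lemmas~\ref{lem:spec} and~\ref{lem:mode} then give
\begin{equation}\label{eq:Alow}
A_k\ge-\pol\Delta_k .
\end{equation}

\emph{First bound.} Apply Lemma~\ref{lem:set} with $\nu=f$ and $j=1$. By \eqref{eq:bell},
\[
\int_EQ_k-\int_{E^*}Q\le-A_k\int_{E^*}\psi+\pol(M+t\Delta_k).
\]
Lemma~\ref{lem:spec} gives $t/\pol\le\int_{E^*}\psi\le Ct$. With \eqref{eq:Xi} and \eqref{eq:Alow},
\begin{equation}\label{eq:first}
\Xi\le-t(A_k)_+/\pol+\pol(M+t\Delta_k).
\end{equation}

\emph{Second bound.} Integrate \eqref{eq:rep} over $E$, and subtract the integral over $E^*$ of its ``$\ge$'' version for $Q$. By Lemma~\ref{lem:set}, the terms with $\nu_j$ contribute at most $\tin(M+t\Delta_k+t|A_k|)$. By \eqref{eq:VG}, the induction hypothesis, Lemma~\ref{lem:rearr} and \eqref{eq:sub},
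\[
\int_Eg*V_{k+n}-\int_{E^*}g*V\le-\delta e^{-1.1\lambda n}\Delta_{k+n}\Phi-\mathcal D(g*\varphi,c_{k+n}).
\]
The quadratic terms contribute $-\sum_{j<n}M_{c_{k+j}}$. Using $\mathcal D(\varphi,c_k)\le M/4$ and Lemma~\ref{lem:slack} in \eqref{eq:Xi}, we find
\[
\Xi\le-\frac M2-\frac t{CH^2}\sum_{j<n}\bar d_{k+j}^{\,2}-\delta e^{-1.1\lambda n}\Delta_{k+n}\Phi+\tin\,(M+t\Delta_k+t|A_k|).
\]
We have $t/(CH^2)\ge2\delta\Phi$ and $\Delta_k\le\sum_{j<n}\bar d_{k+j}^{\,2}+e^{-1.2\lambda n}\Delta_{k+n}$. So the two middle terms add up to at most $-(1+\lambda/10)\delta\Delta_k\Phi$. Using \eqref{eq:Alow} and absorbing $\tin M$ and $\tin t\Delta_k$,
\begin{equation}\label{eq:second}
\Xi\le-M/4-(1+\lambda/20)\,\delta\Delta_k\Phi+\tin\,t(A_k)_+ .
\end{equation}

\emph{Combination.} Add $\eta$ times \eqref{eq:first} to $1-\eta$ times \eqref{eq:second}, where $\eta=H^{-p}$. Choose the fixed exponent $p$ so large that, with $\pol$ from \eqref{eq:first},
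\[
\eta\pol\le1/8,\qquad \eta\le\lambda/100,\qquad \eta\pol\,t\le(\lambda/100)\,\delta\Phi .
\]
This is possible because $t/\Phi$ is bounded by a fixed power of $H$. The coefficient of $M$ is then negative, and the coefficient of $\Delta_k$ is at most $-\delta\Phi$. The coefficient of $t(A_k)_+$ is at most $\tin-\eta/\pol$, which is negative for large $H$. Hence $\Xi\le-\delta\Delta_k\Phi$, and the induction is complete. \qed

\section{Proof of Proposition~\ref{prop} for \texorpdfstring{$|a|<1$}{|a|<1}}\label{app:stable}

Take $0<a<1$. Put $\beta=1/(1-a^2)$ and $\rho=\beta\sigma^2-\epsilon$, with $\epsilon>0$ small. Constants $C$ depend only on $a$ and $f$.

\medskip\noindent\emph{Step 1: the threshold.}
For bounded $T\ge1$, optional stopping shows that the expected reward in \eqref{eq:Q} equals
\begin{equation}\label{eq:stab}
\E\big[\beta(a^Ty+S_T)^2-\epsilon T\big]-\beta y^2 .
\end{equation}
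This is at most $\sum_m\E(\beta(a^my+S_m)^2-\epsilon m)_+$, which is finite because $\sup_m\E S_m^6<\infty$. As a function of $y$, \eqref{eq:stab} is a quadratic. Its leading coefficient lies in $[-\beta,-1]$, and its linear coefficient is at most $2\beta\sum_ma^m\E|S_m|\le C$ in modulus. Hence $Q$ is locally Lipschitz, and
\[
-2\beta y-C\le Q'(y)\le-2y+C\qquad\text{for a.e. }y\ge0 .
\]
Since $f$ has unbounded support, $S_m$ leaves every bounded interval almost surely. So $\E S_T^2$ is unbounded over bounded $T$, and $Q(0)\to\infty$ as $\epsilon\to0$. Part (a) of the proposition follows, together with
\begin{equation}\label{eq:stabQ}
|Q(y)|\ge h\,\big||y|-h\big|/C,\qquad V(y)\ge V(0)-C(1+y^2).
\end{equation}

\medskip\noindent\emph{Step 2: the loss from leaving the threshold rule.}
Fix $n_0$, and let $\Lambda'<\infty$ be the supremum defining $\Lambda(\rho)$, restricted to $T\le n_0$. We show that $\Lambda'\le V(0)$ for small $\epsilon$, uniformly in $n_0$.

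Fix $c$ and $T\le n_0$. Put $\alpha=(1+a)/2$ and $\gamma=(1+\alpha)/2$, so that $a<\alpha<\gamma<1$. Let $p_k=\Pr(T\ge k)$, and let $n$ be the first $k$ with $p_{k+1}<\gamma p_k$.

Let $m_k=\E[S_k^4\mid T\ge k]^{1/4}$. For $k<n$ we have $m_{k+1}\le a\gamma^{-1/4}m_k+C$, so $m_k\le C$ for $k\le n$. For $1\le k\le n$, the conditional density of $S_k$ given $T\ge k$ is therefore
\begin{equation}\label{eq:dens}
\E[f(y-aS_{k-1})\mid T\ge k]\le C(1+|y|)^{-4}.
\end{equation}
Define the event on which $T$ departs from the threshold rule at time $k$, and the resulting loss:
\[
B_k=\{T=k,\ |S_k|<h\}\cup\{T>k,\ |S_k|\ge h\},\qquad l_k=\E\big[|Q(S_k)|;B_k\big].
\]
Then $l_k=\E[V(S_k);T\ge k]-\E[Q(S_k);T>k]$. The Bellman equation gives the telescoping identity
\begin{equation}\label{eq:tele}
\sum_{k<n}\E[\rho-S_k^2;T>k]=V(0)-\sum_{k<n}l_k-\E[V(S_n);T\ge n].
\end{equation}

We claim that $x_k=\E[|S_k|;B_k]$ satisfies
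\begin{equation}\label{eq:xk}
x_k^2\le Ch^{-2}p_kl_k\qquad(1\le k<n).
\end{equation}
By \eqref{eq:stabQ}, the part of $B_k$ where $||S_k|-h|>h/2$ has probability at most $Cl_k/h^2$. Cauchy--Schwarz bounds its contribution as required. Let $z$ be the probability of the remaining part. On that part, $S_k$ has a sub-probability density at most $\bar f=Cp_kh^{-4}$, by \eqref{eq:dens}. So at least half of its mass lies at distance at least $z/(8\bar f)$ from $\pm h$. This gives $l_k\ge hz^2/(C\bar f)$, and hence $(hz)^2\le Ch^{-3}p_kl_k$. This proves \eqref{eq:xk}.

\medskip\noindent\emph{Step 3: the gain from the offsets.}
Let $\mu_k=\E[S_k;T>k]$. For $k<n$, the offset $c_k$ increases the reward at time $k$ by $2c_k\mu_k-c_k^2p_{k+1}\le\mu_k^2/p_{k+1}$.

Let $I=(-h,h)$, and define odd functions by $g_0(y)=y$ and $g_{i+1}(y)=\E[(\one_Ig_i)(ay+W_0)]$. Suppose $g_i$ is $\alpha^i$-Lipschitz on $I$. Then for a.e.\ $y\in I$ and large $h$,
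\[
|g_{i+1}'(y)|\le a\alpha^i+a\alpha^ih\big(f(h-ay)+f(h+ay)\big)\le\alpha^i(a+Ch^{-3})\le\alpha^{i+1}.
\]
Also $|g_{i+1}|\le\alpha^ih$ everywhere. By induction, $|g_i(y)|\le2\alpha^i|y|$ for all $i$ and $y$. For $1\le j\le k$,
\[
\E[g_{k-j}(S_j);T>j]-\E[g_{k-j+1}(S_{j-1});T>j-1]=\E\big[g_{k-j}(S_j)\big(\one_{\{T>j\}}-\one_{\{T\ge j,\ S_j\in I\}}\big)\big].
\]
The two indicators differ only on $B_j$. Summing over $j$ gives $|\mu_k|\le2\sum_{j=1}^k\alpha^{k-j}x_j$. For $j\le k<n$ we have $p_{k+1}\ge\gamma^{k+1-j}p_j$. By Cauchy--Schwarz and \eqref{eq:xk}, for large $h$,
\begin{equation}\label{eq:gain}
\sum_{k<n}\frac{\mu_k^2}{p_{k+1}}\le\frac C{h^2}\sum_{k<n}\sum_{j\le k}(\alpha/\gamma)^{k-j}l_j\le\sum_{j<n}l_j .
\end{equation}

\medskip\noindent\emph{Step 4: the remaining reward.}
On $\{T>n\}$, the conditional reward from time $n$ on is at most $\Lambda'$, because the value of $S_n$ can be absorbed into the offsets. By \eqref{eq:tele}, \eqref{eq:gain} and \eqref{eq:stabQ}, the total reward is at most
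\[
V(0)-(V(0)-C)p_n+\gamma p_n\Lambda'=V(0)+p_n\big[\gamma(\Lambda'-V(0))-(1-\gamma)V(0)+C\big].
\]
For small $\epsilon$ we have $(1-\gamma)V(0)\ge C$. Taking the supremum over $c$ and $T$ gives $\Lambda'-V(0)\le\gamma(\Lambda'-V(0))_+$. Hence $\Lambda'\le V(0)$. \qed

\section{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

Throughout, $G$ is a standard Gaussian variable independent of $\zeta$.

\medskip\noindent\emph{Part (a).}
Take $a>1$, and choose $p\in(0,1)$ with $(1-p)a>1$. Let $W_0$ have the law of $\zeta+\epsilon G$, where $\Pr(\zeta=1)=\Pr(\zeta=-1)=p/2$ and $\Pr(\zeta=0)=1-p$. The variables $Z_n=a^{-n}S_n$ converge in $L^2$ to $Z=\sum_{j\ge1}a^{-j}W_{j-1}$.

Put $w=1/a$ and $\chi(z)=(w^2-z^2)_+$. The function $\chi(z)+z^2-2w(|z|-w)_+$ is convex. Taking second differences and using the symmetry of $Z$, we get for $s>0$
\begin{equation}\label{eq:shift}
\E\chi(Z-s)-\E\chi(Z)\ge-s^2+\tfrac12ws\,\Pr\big(\big||Z|-w\big|\le s/2\big).
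\end{equation}
First let $\epsilon=0$ and $s=2a^{-j}/(a-1)$. The event in \eqref{eq:shift} occurs whenever $W_0\ne0$ and $W_1=\dots=W_{j-1}=0$. So its probability is at least $p(1-p)^{j-1}$, and the right side is positive for large $j$. Fix such a $j$, large enough that $\gamma=s/w$ also satisfies $a(1-\gamma)>1+\gamma$.

Since $\chi$ is Lipschitz, we can now fix $\epsilon>0$ and $\eta>0$ such that $\E\chi(Z_n-s)-\E\chi(Z_n)\ge\eta$ for all large $n$. Let $\rho=w^2a^{2n}$, $c_n=a^ns=\gamma\sqrt\rho$, and $c_m=0$ for $m\ne n$. Then
\begin{equation}\label{eq:plus}
\sum_m\E\big(\rho-(S_m-c_m)^2\big)_+\ \ge\ \sum_m\E(\rho-S_m^2)_++\eta a^{2n}\ \ge\ \Lambda_0(\rho)+\eta a^{2n}.
\end{equation}

Let $T$ be the first $m$ with $|S_m-c_m|\ge\sqrt\rho$, and let $I=\{y:|y|\le(1+\gamma)\sqrt\rho\}$. The density of $S_m$ is at most $a^{1-m}\|f\|_\infty$. So from any starting point the expected number of visits to $I$ is $O(n)$. In particular, $\E T$ and the sums in \eqref{eq:plus} are finite.

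We have $|S_T|\ge(1-\gamma)\sqrt\rho$ and $S_{T+i}=a^i(S_T+Z_i')$, where $(Z_i')$ is an independent copy of $(Z_i)$. A visit to $I$ after time $T$ requires
\[
\sup_i|Z_i'|\ge\big(1-\gamma-(1+\gamma)/a\big)\sqrt\rho .
\]
By Kolmogorov's inequality, this has probability $O(1/\rho)$. So the times $m\ge T$ contribute only $O(n)$ to the left side of \eqref{eq:plus}. For large $n$, therefore,
\[
\E\sum_{m<T}\big(\rho-(S_m-c_m)^2\big)>\Lambda_0(\rho).
\]
Use $(T,c)$ in every cycle. The resulting scheme has rate $r_s=1/\E T$ and long-run error strictly below $\rho-r_s\Lambda_0(\rho)$. By Lemmas~\ref{lem:red} and~\ref{lem:cycle}, separation fails at this rate. Finally, $\E T\to\infty$ as $n\to\infty$.

\medskip\noindent\emph{Part (b).}
Let $W_0$ have the law of $\zeta+\epsilon G$, with $\zeta$ uniform on $\{-1,1\}$. Put $n=N-\tau-1$ and $B=\lfloor Nr_s\rfloor$, so that $2\le B\le n-1$. By Lemma~\ref{lem:red}(i), we may compare schemes through $\sum_{j=1}^n\Gamma_{j+\tau}\E\Er_j^2$. Fix the linear predictor, and take an optimal Markov scheduler for the resulting decision process, whose state is the error and the remaining budget. Its cost is a lower bound for all symmetric schemes.

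This scheduler transmits whenever it has budget and the error is large enough. We claim that at time $j$, with budget $1\le i\le n-j$, it is silent for small errors. Let $O_j(i)$ be the optimal cost over times $j+1,\dots,n$, starting from zero error with budget $i$. With budget $i-1$, there is a positive probability of spending all of it before time $n$. An extra transmission at time $n$ then strictly helps. So $O_j(i)<O_j(i-1)$, and silence is strictly better at error zero. Reusing the same continuation rule shows that it remains strictly better for small errors.

Since $f>0$ everywhere, the following event has positive probability: silence at times $1,\dots,n-B-1$, and transmissions at times $n-B,\dots,n-2$. On this event, the error at time $n-2$ is zero and one transmission remains for two steps. With the linear predictor, these steps cost at least $\Gamma_{N-1}\E\min(W_{n-2}^2,W_{n-1}^2)$. This tends to $\Gamma_{N-1}$ as $\epsilon\to0$.

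On the same event, which the estimator observes, transmit instead at time $n-1$ if $W_{n-2}>0$, and at time $n$ otherwise. After silence at time $n-1$, use the offset $-1$. The two steps now cost at most $\frac12\Gamma_{N-2}\epsilon^2+\frac12\Gamma_{N-1}(1+\epsilon^2)$, which tends to $\Gamma_{N-1}/2$. The weights $\Gamma_{N-1}$ and $\Gamma_{N-2}$ do not depend on $N$, so a single small $\epsilon$ works for all $N$ and $B$. The argument is unchanged for the constant weights used in \cite[Theorem~2]{EKE}.

\medskip\noindent\emph{Part (c).}
Use the noise of part (b). Consider the rule that transmits at time $k$ exactly when $W_{k-1}>0$, and otherwise sets $\hat\xi_k=a\hat\xi_{k-1}-\E|W_0|$. It has rate $1/2$, and
\begin{equation}\label{eq:sign}
\E\Er_k^2=\tfrac12\big(a^2\E\Er_{k-1}^2+\operatorname{Var}|W_0|\big).
\end{equation}
So its long-run error is at most $\operatorname{Var}|W_0|\le\epsilon^2$.

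Under the linear predictor, $\Er_k=(1-D_k)(a\Er_{k-1}+W_{k-1})$, and hence $(1-D_k)W_{k-1}^2\le2(\Er_k^2+\Er_{k-1}^2)$. At rate at most $1/2$, the long-run error is therefore at least $\frac1{16}\big(\frac12-\Pr(|W_0|<\frac12)\big)$. This exceeds $\epsilon^2$ for small $\epsilon$. Now apply Lemma~\ref{lem:red}.

\medskip\noindent\emph{Part (d).}
Under the linear predictor, $|a\Er_{k-1}+W_{k-1}|\le4/3$. So $\E\Er_k^2\ge a^2\E\Er_{k-1}^2+\sigma^2-\frac{16}9\E D_k$, and the long-run error is at least $(\sigma^2-\frac{16}9r_s)/(1-a^2)$.

Now apply the rule of part (c) on a deterministic set of times of density $2r_s$. At all other times stay silent and set $\hat\xi_k=a\hat\xi_{k-1}$. The rate is $r_s$. By \eqref{eq:sign}, the long-run error is at most $(\sigma^2-2r_s(\E|W_0|)^2)/(1-a^2)$. Since $2(\E|W_0|)^2>1.9>16/9$, this is strictly smaller. Now apply Lemma~\ref{lem:red}. \qed

\end{document}
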